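# Global Adaptive Generative Adjustment on Correlated Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The global adaptive generative adjustment (GAGA) algorithm of Wang, Wang and Guo learns one ridge penalty for each coefficient of a signal. Its consistency has been established for orthogonal designs. In this article, we prove that the unmodified algorithm selects the true model and approaches the oracle least-squares estimate on every well-conditioned design, after a logarithmic number of iterations. We also determine the signal strength that it needs. With $p$ variables, $q$ non-zero coefficients and a growth factor of order $\log p$, the worst-case threshold for the squared standardized signal has order $\sqrt q\log p+q$. For random signs, order $\log^2p$ suffices for every $q$. Counterexamples show that neither order can be lowered in general. For stronger signals, we prove consistency on every design of full column rank.

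## 1. Introduction

Penalized likelihood methods, such as the LASSO (Tibshirani, 1996) and the adaptive LASSO (Zou, 2006), are standard tools for signal recovery. Their tuning parameters are usually chosen by a separate search. Wang et al. (2019) proposed the GAGA algorithm, which learns one tuning parameter per coefficient together with the signal. They proved consistency of model selection and estimation when the design is column orthogonal.

The GAGA update is the EM update of sparse Bayesian learning (Tipping, 2001) with a Gamma hyperprior. Luo et al. (2021) analyzed this update for the identity design. Yee and Atchadé (2015) studied a thresholded version without the hyperprior, also under orthogonality. Dropping the posterior variance from the update gives the broken adaptive ridge. Its oracle property is known for correlated designs, by arguments that start from a Euclidean error bound of order $\sqrt{p/n}$ (Dai et al., 2018; Sun et al., 2020). Cubadda et al. (2026) study that method for vector autoregressions.

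We know of no guarantee for GAGA on correlated designs, and the documentation of its software lists this case as under study (Wang et al., 2024). Without orthogonality the iteration does not split into scalar recursions. Euclidean error bounds are also too coarse, because the growth factor should be of order $\log p$ while the initial standardized error has squared norm of order $p$.

This work makes three contributions. First, we prove selection consistency and an oracle error bound for well-conditioned designs. No irrepresentable condition is imposed, and $p$ and $q$ may be proportional to the sample size. Second, for strong signals we remove the condition number assumption as well. Third, we show that our signal conditions for well-conditioned designs have the right order. In particular, the conditions that suffice for orthogonal designs do not suffice in general.

The main observation is that the errors of the iterates are odd functions of the signal signs and the noise. As long as these errors are small in every coordinate, they are also insensitive to perturbations. Concentration of measure and a continuity argument then show that they stay small.

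Section 2 recalls the algorithm and states the guarantees. Section 3 gives the counterexamples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Global Adaptive Generative Adjustment without Orthogonality

We first treat designs with a bounded condition number, and then arbitrary designs of full column rank.

### 2.1 A Start from a Well-Conditioned Linear Model

Let $y=X\beta^*+\varepsilon$, where $\varepsilon\sim N(0,I_n)$ and $X=(x_1,\dots,x_p)$ has full column rank. The algorithm needs this rank condition in its first and last steps.

**Algorithm 1 (GAGA; Wang et al., 2019).** The inputs are $y$, $X$, an iteration number $K\ge2$ and a growth factor $\alpha>1$.

1. Set $\lambda^{(1)}=0$, and write $\Lambda^{(k)}=\operatorname{diag}(\lambda^{(k)})$.
2. For $k=1,\dots,K-1$, compute
$$\Sigma^{(k)}=(X^TX+\Lambda^{(k)})^{-1},\quad \mu^{(k)}=\Sigma^{(k)}X^Ty,\quad \lambda_j^{(k+1)}=\frac{\alpha}{(\mu_j^{(k)})^2+\Sigma^{(k)}_{jj}}.$$
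3. Compute $\hat\Sigma=(X^TX+\Lambda^{(K)}/\alpha)^{-1}$ and $\hat\mu=\hat\Sigma X^Ty$.
4. Output $\hat\beta_j^*=0$ if $\hat\mu_j^2\le((X^TX)^{-1})_{jj}-\hat\Sigma_{jj}$, and $\hat\beta_j^*=\hat\mu_j$ otherwise.

Let $Q=\{j:\beta_j^*\ne0\}$ and $q=|Q|\ge1$. Put $a_j=\|x_j\|^2$, $D=\operatorname{diag}(\sqrt{a_j})$ and $G=D^{-1}X^TXD^{-1}$. Let $\kappa$ be an upper bound for the condition number of $G$, and define
$$\omega=\|G-I\|,\qquad b_j=\sqrt{a_j}\,|\beta_j^*|,\qquad B=\min_{j\in Q}b_j,\qquad \nu^2=\sum_{j\in Q}b_j^{-2}\le \frac q{B^2}.$$
Here $\|\cdot\|$ is the Euclidean or operator norm. Orthogonal designs are those with $\omega=0$.

**Theorem 2.1.** *There are constants $C,c>0$, depending only on $\kappa$, with the following property. Let $\alpha\ge C\log(2p)$. Then*
$$\mathbb P\big(\operatorname{sign}\hat\beta^*=\operatorname{sign}\beta^*\ \text{ for every }K\ge\log_2(\alpha p)\big)\ge1-\delta$$
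*in each of the following cases.*

*(i) The signal is fixed, $B^2\ge C\alpha$ and $B\ge C\alpha\omega\nu$. Here $\delta=e^{-c\alpha}+2e^{-c/(\omega\nu)^2}$, where the second term is zero if $\omega=0$.*

*(ii) The non-zero coefficients have fixed magnitudes and independent uniform signs, independent of the noise, and $B^2\ge C\alpha\log(2p)$. Here $\delta=e^{-c\alpha}+e^{-cB^2/\alpha}$.*

By part (i), selection is consistent when $\alpha\ge C\log(2p)$, $\alpha\to\infty$ and
$$B^2\ge C\alpha(1+\omega\sqrt q),\qquad \omega^2q=o(B^2).\tag{1}$$
For $\omega=0$ this recovers, up to constants, the selection guarantee in Theorem 2.1 of Wang et al. (2019). That theorem concerns the limit of the iteration, whereas ours applies after finitely many steps.

For an example, let the rows of $X$ be independent centered Gaussian vectors with covariances $0.5^{|i-j|}$, and let $p\le n/2$. With high probability $\kappa$ is bounded and $a_j\asymp n$. For $\alpha\asymp\log p$, part (ii) gives exact selection as soon as $\min_Q|\beta_j^*|\ge C(\log p)/\sqrt n$, whatever the value of $q$.

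The next theorem compares the output with the oracle estimate $\hat\beta^{\rm or}$, which is least squares on $Q$ and zero elsewhere.

**Theorem 2.2.** *In either case of Theorem 2.1, let $K\ge\log_2(\alpha p)$. With probability at least $1-\delta$,*
$$\|D(\hat\beta^*-\hat\beta^{\rm or})\|\le C(\nu+2^{-K/2}).$$
*Moreover,*
$$\mathbb E\|\hat\beta^*-\beta^*\|\le\sqrt{\operatorname{tr}(X_Q^TX_Q)^{-1}}+\frac{C}{\sqrt{\min_ja_j}}\Big[\nu+2^{-K/2}+\sqrt\delta\Big(\sqrt p+\min\{\sqrt{K\alpha p},\|D\beta^*\|\}\Big)\Big].$$

The first term is the root mean squared error of the oracle, with constant one. For orthogonal designs, the bound tends to zero under the assumptions of Theorem 2.2 of Wang et al. (2019). If $\nu\to0$ and $\delta\to0$, the first assertion shows that every standardized contrast of $\hat\beta_Q^*$ has the same normal limit as the oracle.

### 2.2 Another Guarantee for Arbitrary Designs

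For an ill-conditioned design, we measure the signal by its smallest least-squares signal-to-noise ratio,
$$T=\min_{j\in Q}\frac{|\beta_j^*|}{\sqrt{((X^TX)^{-1})_{jj}}}.$$

**Theorem 2.3.** *Let $X$ be any design of full column rank. Let $0<\eta<1$ and $\chi=4(1-\eta)^2(\alpha-1)\ge1$. If*
$$T\ge\max\Big\{4(\sqrt p+\sqrt{\alpha q}),\ \frac{3\alpha q}{\eta\sqrt{\alpha-1}}\Big\},$$
*then $\operatorname{sign}\hat\beta^*=\operatorname{sign}\beta^*$ for all sufficiently large $K$, with probability at least*
$$1-e^{-T^2/32}-2(p-q)\sqrt{e\chi}\,e^{-\chi/2}.$$

Thus, as $p\to\infty$, the choice $\alpha\ge(\frac12+\epsilon)\log p$ gives consistency on every such design once $T^2\ge C_\epsilon(p+q^2\alpha)$. The constant $\frac12$ is the one given by the exponent $\frac12(\sqrt\alpha+\sqrt{\alpha-1})^2$ of the orthogonal theory.

## 3. Counterexamples

The designs in this section have $\omega\le1/2$, so their condition number is at most $3$. Every non-zero coefficient has $b_j=B$.

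**Theorem 3.1.** *There are absolute constants $C,c>0$ such that the following holds for $q\ge2$, $0<\omega_0\le1/2$, $\alpha\ge C\log q$ and $B^2\ge C\alpha$.*

*(a) If $B^2\le c\alpha\omega_0^2q$, there is a model with $p=q+1$ and $\omega=\omega_0$ in which a zero coefficient is retained for every $K\ge2$, with probability at least $c\exp(-4B^2/(\omega_0^2q))$.*

*(b) If $B^2\le\alpha\omega_0\sqrt{q-1}$, there is a model with $p=q$ and $\omega\le\omega_0$ in which a non-zero coefficient is truncated for every $K\ge C\log B$, with probability at least $1-e^{-c\alpha}$.*

*(c) If $B^2\le c\log^2q$, there is a model with random signs, $p\le2q$ and $\omega=1/2$ in which a zero coefficient is retained for every $K\ge2$, with probability tending to one as $q\to\infty$.*

Orthogonal columns with zero coefficients may be added to each example. Consider the regime $\log p=o(\alpha)$, $\alpha=o(B^2)$, in which the orthogonal theory gives consistency, and let $p>q$ and $K$ be large. By (a) and (b), condition (1) with $\omega_0$ in place of $\omega$ is then **necessary as well as sufficient**, up to the value of $C$, for uniform selection consistency over designs with $\omega\le\omega_0$.

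Part (a) also shows that the exponent $1/(\omega\nu)^2$ in Theorem 2.1(i) has the right order. Part (c) shows that Theorem 2.1(ii) has the right order when $\alpha\asymp\log p\asymp\log q$.

## 4. Conclusion

We have shown that GAGA is consistent without orthogonality, and we have found the order of the signal strength that it needs on well-conditioned designs. The results assume Gaussian noise of known variance, and the constants depending on $\kappa$ are not optimized. Designs with unbounded condition number, such as equicorrelated designs of growing dimension, are covered only by Theorem 2.3. We do not know whether the term $\sqrt p$ in that theorem is necessary.

# Appendix

## A. Symmetry Phenomenon for the Iterates

Algorithm 1 commutes with rescaling of the columns. We therefore replace $X$ by $XD^{-1}$ and $\beta^*$ by $\beta=D\beta^*$. Put $N=Q^c$ and $V=G^{-1}$. The least-squares estimate is $z=\beta+\xi$, where $\xi\sim N(0,V)$. The spectra of $G$ and $V$ lie in $[1/\kappa,\kappa]$. Also $V_{jj}\ge1$, $\omega\le\kappa$ and $\|V-I\|\le\kappa\omega$.

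We omit the step index when possible, and mark the previous and next steps by $-$ and $+$. For $k\ge2$ let $\gamma_j=1/\lambda_j$, $\Gamma=\operatorname{diag}(\gamma)$ and $H=(V+\Gamma)^{-1}$. Then
$$r:=\Lambda\mu=Hz=G(z-\mu),\qquad e:=\mu-\beta=\xi-Vr,\qquad \Sigma=V-VHV.$$
At $k=1$ we have $r=0$, $e=\xi$ and $\Sigma=V$. For any positive diagonal $\Gamma$, we have $\|H\|\le\kappa$, $\|H\Gamma\|\le1+\kappa^2$, $\Sigma\preceq V$ and $\Sigma\preceq\Gamma$. In particular,
$$\gamma_j^+=(\mu_j^2+\Sigma_{jj})/\alpha\le\gamma_j(1+\gamma_jr_j^2)/\alpha.\tag{2}$$

Except in Appendix E, we fix a small $\zeta=\zeta(\kappa)>0$ and put $\tau=\zeta\sqrt\alpha$. The hypotheses of the theorems allow us to assume $\tau\ge1$ and $B\ge\sqrt\alpha/\zeta$, so that
$$1/\alpha\le\zeta^2,\qquad \alpha/B\le\tau\le\zeta^2B.$$
Constants in deterministic estimates depend on $\kappa$ but not on $\zeta$. Constants in probability estimates may also depend on $\zeta$.

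We begin with a concentration lemma that needs regularity only where the functions are small. Let $s$ be uniform on $\{\pm1\}^q$, and let $g$ be an independent standard Gaussian vector. Write $s^l$ for $s$ with its $l$th sign reversed.

**Lemma A.1.** *For $t\in(0,1]$, let $F_1^t,\dots,F_d^t$ be real functions that are odd in $(s,g)$, continuously differentiable in $g$ and continuous in $t$. Assume that they tend to zero pointwise as $t\to0$. Put $M^t=\max_i|F_i^t|$, and assume that wherever $M^t\le\tau$,*
$$\|\nabla_gF_i^t\|\le L,\qquad\sum_l\big(F_i^t(s^l,g)-F_i^t(s,g)\big)^2\le L^2\qquad\text{for all }i.$$
*If $R=\tau^2/L^2\ge C_0\log(2dq)$ for a large absolute constant $C_0$, then $\mathbb P(M^1\ge\tau/4)\le e^{-R/256}$.*

*Proof.* We use three standard facts (Boucheron et al., 2013, Chapter 5).

- An $L$-Lipschitz function $f$ of $g$ satisfies $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2L^2/2}$.
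- For a function $h$ of $s$ and $\theta>0$, the logarithmic Sobolev inequality gives
$$\operatorname{Ent}(e^{\theta h})\le\frac{\theta^2}4\,\mathbb E\Big[e^{\theta h}\sum_l(h(s)-h(s^l))_+^2\Big].$$
- If $\operatorname{Ent}(e^{\theta h})\le\frac12\theta^2L^2\,\mathbb Ee^{\theta h}$ on $(0,\theta_0]$, then $\mathbb Ee^{\theta(h-\mathbb Eh)}\le e^{\theta^2L^2/2}$ there (Herbst's argument).

Fix $t$ and put $\bar M=\min(M,\tau/2)$. We claim that $\mathbb E\bar M\le\tau/8$ implies both $\mathbb P(M\ge\tau/4)\le e^{-R/256}$ and $\mathbb E\bar M\le\tau/16$. Since $\mathbb E\bar M$ is continuous in $t$ and tends to zero, the claim proves the lemma. We may assume $L\le\tau/8$.

The function $\bar M$ is $L$-Lipschitz in $g$. It also satisfies $\sum_l(\bar M(s,g)-\bar M(s^l,g))_+^2\le L^2$ everywhere. Indeed, if a term is positive, then $M<\tau/2$ at a neighbor, so $M(s,g)\le\tau/2+L\le\tau$. We can then apply the hypothesis to an $F_i$ that attains $M(s,g)$. The three facts, with Jensen's inequality for $h=\mathbb E_g\bar M$, give $\mathbb Ee^{\theta(\bar M-\mathbb E\bar M)}\le e^{\theta^2L^2}$ for $\theta>0$. Chernoff's bound proves the first part of the claim.

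Next let $\bar F_i$ be $F_i$ clipped at the levels $\pm(3\tau/4-M)_+$. This function is odd, bounded by $3\tau/8$ and $L$-Lipschitz in $g$. It equals $F_i$ at every point with $M<\tau/4$ and at all neighbors of such a point. Hence $h=\mathbb E_g\bar F_i$ has mean zero, and
$$\sum_l(h(s)-h(s^l))^2\le L^2+q\tau^2\,\mathbb P_g(M\ge\tau/4).$$
For $0<\theta\le\theta_0=\tau/(512L^2)$, it follows that
$$\operatorname{Ent}(e^{\theta h})\le\frac{\theta^2L^2}4\big(\mathbb Ee^{\theta h}+qRe^{-R/512}\big)\le\frac{\theta^2L^2}2\,\mathbb Ee^{\theta h},$$
because $qRe^{-R/512}\le1\le\mathbb Ee^{\theta h}$. Thus $\mathbb Ee^{\pm\theta_0\bar F_i}\le e^{\theta_0^2L^2}$. Finally,
$$\mathbb E\bar M\le\mathbb E\max_i|\bar F_i|+\tau e^{-R/256}\le\frac{\log(2d)}{\theta_0}+\theta_0L^2+\tau e^{-R/256}\le\frac\tau{16}.\qquad\square$$

To handle Step 3 of the algorithm, we also follow a companion of each iterate. Let $S$ be diagonal, with entries $\alpha$ on $Q$ and $1$ on $N$. Define
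$$\tilde H=(V+S\Gamma)^{-1},\qquad\tilde r=\tilde Hz,\qquad\tilde e=\xi-V\tilde r,$$
with $\tilde r=0$ at $k=1$. Let $m_k$ be the largest absolute coordinate of $r,e,\tilde r,\tilde e$ at step $k$. Put $J=\operatorname{diag}(\alpha/(\alpha+\beta_j^2))$.

If $m_{k-1}\le\tau$, then $\gamma_j\ge\beta_j^2/(4\alpha)$. So $J_{jj}^{-1}\le8\gamma_j$ on $Q$, while $J_{jj}=1$ on $N$. Therefore
$$\|HJ^{-1}\|\le C,\qquad\|\tilde HJ^{-1}\|\le\|\tilde HSJ^{-1}\|\le C.\tag{3}$$
If $m_k\le\tau$, then
$$2|\mu_j|/(\alpha+\beta_j^2)\le2/\sqrt\alpha.\tag{4}$$

We consider two families of perturbed data, in the spirit of the sign-flip and gradient estimates of Dudeja et al. (2022). The first is a single pair $(\beta,\xi')$, with $\ell:=\|\xi'-\xi\|\le\tau$. The second consists of the $q$ pairs $(\beta^l,\xi)$ obtained by reversing one sign of $\beta$, with $\ell:=\alpha/B\le\tau$. For a vector $u$ computed from the data, let $\Delta u$ be the matrix whose columns are its changes under the perturbations in the family.

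**Lemma A.2.** *Suppose that the unperturbed data satisfy $m_k\le\tau$ for $k\le k_0$. Then, at each of these steps, $\Delta r,\Delta e,\Delta\tilde r,\Delta\tilde e$ have operator norm at most $C_1\ell$, where $C_1$ depends only on $\kappa$.*

*Proof.* We use Schur's inequality $\|P\circ P'\|\le\|P\|\|P'\|$ for entrywise products. Put $A_1=0$ and $A_k=J\Delta\gamma^{(k)}$. We show by induction that $\|A_k\|\le C_2\ell/\sqrt\alpha$, for a constant $C_2$ chosen below. This bound implies $\|A_k\|\le C_2\zeta$ and $\tau\|A_k\|\le C_2\zeta\ell$.

For $k\ge2$, subtracting the systems $(V+\Gamma)r=z$ gives
$$\Delta r=H\big[\Delta\beta+\Delta\xi-J^{-1}\big(A_k\circ(r\mathbf 1^T+\Delta r)\big)\big].$$
Since $\|J\Delta\beta\|\le2\ell$, (3) yields
$$\|\Delta r\|\le C\big(\ell+\|A_k\|(\tau+\|\Delta r\|)\big).$$
The same inequality holds for $\tilde r$, using $\tilde H$ and $SJ^{-1}$. When $CC_2\zeta\le1/2$, we obtain the conclusion at step $k$ with $C_1$ independent of $C_2$. At $k=1$ the conclusion is immediate.

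For one perturbation, let $v$ be the corresponding column of $A_k$, let $H'$ be the perturbed matrix, and put $U=VHJ^{-1}$. By the resolvent identity, the change in $\Sigma$ is
$$U\operatorname{diag}(v)HV-U\operatorname{diag}(v)H'\operatorname{diag}(v)U^T.$$
The diagonals of the first terms form the matrix $(U\circ VH)A_k$. Those of the second terms are bounded entrywise by $\kappa(U\circ U)(A_k\circ A_k)$. Hence
$$\|\Delta\operatorname{diag}\Sigma\|\le C(\|A_k\|+\|A_k\|^2),$$
which also holds at $k=1$.

The change in $\mu_j^2$ under perturbation $l$ is
$$2\mu_j(\Delta e)_{jl}+(\Delta e)_{jl}^2+2(\Delta\beta)_{jl}\big(e_j+(\Delta e)_{jl}\big).$$
The last term occurs only for sign reversals with $j=l$. Dividing row $j$ by $\alpha+\beta_j^2$ and using (4), we get
$$\|A_{k+1}\|\le\frac{2\|\Delta e\|}{\sqrt\alpha}+\frac{\|\Delta e\|^2+4\ell(\tau+\|\Delta e\|)+C(\|A_k\|+\|A_k\|^2)}\alpha.$$
Take $C_2=2C_1+1$. For small $\zeta$, the right side is at most $C_2\ell/\sqrt\alpha$. $\square$

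**Lemma A.3.** *In case (ii) of Theorem 2.1,*
$$\mathbb P\Big(\sup_km_k>\tau\Big)\le\exp\big(-c\min\{\alpha,B^2/\alpha\}\big).$$

*Proof.* Let $k_0=\lceil\log_2p+C\rceil$. For $t\in(0,1]$ use the data $\beta_j=s_jb_j/t$ on $Q$ and $\xi=tV^{1/2}g$. Let the $F_i^t$ be the $4pk_0$ coordinates of $r,e,\tilde r,\tilde e$ at steps $k\le k_0$.

These functions are odd, because replacing $z$ by $-z$ leaves the hyperparameters unchanged. They tend to zero as $t\to0$, by induction on $k$, using (3), $\xi\to0$ and $J\beta\to0$. Lemma A.2 gives the regularity required by Lemma A.1 with $L=C(1+\alpha/B)$. Hence $m_k\le\tau/4$ for all $k\le k_0$, outside an event of the stated probability.

The later steps are controlled deterministically. Put $d_k=\|J(\gamma^{(k+1)}-\gamma^{(k)})\|$ for $k\ge2$, so that $d_2\le2\sqrt p$. Suppose that $m_i\le\tau$ for $i\le k$. The identity
$$r^+-r=-H^+(\Gamma^+-\Gamma)r,$$
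its companion version and (3) show that each of the four vectors moves by at most $C\tau d_k$. Also $\Sigma^+-\Sigma=VH(\Gamma^+-\Gamma)H^+V$ has Frobenius norm at most $Cd_k$. If in addition $m_{k+1}\le\tau$, then (4) gives $d_{k+1}\le C(\zeta+1/\alpha)d_k\le d_k/2$. By induction, every $k>k_0$ satisfies
$$m_k\le\tau/4+C\tau\sqrt p\,2^{-k_0}\le\tau.\qquad\square$$

## B. Properties of the Hyperparameters under Fixed Signs

For a fixed signal the symmetry is lost. We compare with a reference iteration in which the coefficients in $Q$ are not penalized. It is the recursion of Appendix A with $(\xi_N,V_{NN})$ in place of $(z,V)$. We mark its quantities by bars, and put $\bar e=\xi-V_{\cdot N}\bar r\in\mathbb R^p$, so that $\bar e_N=\bar\mu$.

Define $r_j^\circ=\alpha/\beta_j$ for $j\in Q$, and $f^\circ=-V_{NN}^{-1}V_{NQ}r^\circ$. Consider the events
$$E=\Big\{\|\bar r^{(k)}\|_\infty,\|\bar e^{(k)}\|_\infty\le\tau\text{ for all }k\Big\},\qquad F=\Big\{\sum_{j\in N}\gamma_j^{(2)}(f_j^\circ)^2\le\tau^2\Big\}.$$

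**Lemma B.1.** *If $\alpha\ge C\log(2p)$, then $\mathbb P(E^c)\le e^{-c\alpha}$ and $\mathbb P(F^c)\le2e^{-c/(\omega\nu)^2}$.*

*Proof.* Run the full iteration with $\beta_Q=bs$, and let $b\to\infty$ with $(s,\xi)$ fixed. By induction on $k$, we have $\gamma_j/b^2\to1/\alpha$ on $Q$ and $\gamma_N\to\bar\gamma$. Indeed, these limits imply that $H$ tends to $\bar H$ padded with zeros, and that $H\beta=(H\Gamma)\Lambda\beta\to0$. Thus $r_N\to\bar r$, $e\to\bar e$ and $\Sigma_{NN}\to\bar\Sigma$, which gives the limits at the next step. Lemma A.3 and Fatou's lemma prove the first bound.

For the second, note that $\|f^\circ\|\le\kappa^2\alpha\omega\nu$. If $f^\circ\ne0$, put $\pi_j=(f_j^\circ)^2/\|f^\circ\|^2$. Since $\alpha\gamma_j^{(2)}=\xi_j^2+V_{jj}$ on $N$, the event $F^c$ implies
$$\sum_j\pi_j(\xi_j^2+\kappa)>\zeta^2/(\kappa^2\omega\nu)^2.$$
Jensen's inequality gives $\mathbb E\exp(\sum_j\pi_j\xi_j^2/(4\kappa))\le\sqrt2$, and Markov's inequality finishes the proof. $\square$

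**Lemma B.2.** *Assume $\alpha\omega\nu\le\zeta B$ and $\omega\nu\le\zeta$. On $E\cap F$, every $k\ge2$ satisfies*
$$\gamma_j^{(k)}\le4^{1-k}\quad(j\in N),\qquad\gamma_j^{(k)}\ge\beta_j^2/(4\alpha)\quad(j\in Q).\tag{5}$$

*Proof.* For $v\in\mathbb R^Q$, define the seminorm $[v]=\alpha\omega\|(v_j/\beta_j^2)_j\|$. It satisfies
$$[v]\le\zeta\|v\|_\infty,\qquad[v]\le\kappa\alpha\|v\|/B^2.\tag{6}$$
On $E$, we have $\gamma_j^{(2)}\le(\tau^2+\kappa)/\alpha\le1/4$ for $j\in N$. So it suffices to prove the following statements by induction on $k\ge2$:

1. $\gamma_j\le4^{2-k}\gamma_j^{(2)}$ for $j\in N$;
2. $\|\gamma_N-\bar\gamma\|\le1$;
3. $\|e_Q^-\|_\infty\le B/2$ and $[e_Q^-]\le\tau$.

They hold at $k=2$. Assume them at step $k$, so that $\lambda_j\le4\alpha/\beta_j^2\le4\zeta^2$ on $Q$. Set
$$f=-V_{NN}^{-1}V_{NQ}r_Q,\qquad u=r_N-\bar r-f,\qquad h=\bar e_Q-V_{QN}u,\qquad Y=\|\Gamma_N^{1/2}f\|.$$
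The two blocks of $(V+\Gamma)r=z$, together with $G_{QQ}^{-1}=V_{QQ}-V_{QN}V_{NN}^{-1}V_{NQ}$, give
$$(V_{NN}+\Gamma_N)u=-(\Gamma_N-\bar\Gamma)\bar r-\Gamma_Nf,\qquad\mu_N=\bar\mu-V_{NN}u,\tag{7}$$
$$e_Q=h-G_{QQ}^{-1}r_Q,\qquad(\Gamma_Q+G_{QQ}^{-1})r_Q=\beta_Q+h.\tag{8}$$
By (7),
$$\|u\|+\|h\|_\infty\le C(\tau+Y).\tag{9}$$

*Step 1: the non-zero coefficients.* Since $\|\Lambda_QG_{QQ}^{-1}\|\le1/2$, (8) gives $\|r_Q\|\le8\alpha\nu(1+\|h\|_\infty/B)$. Hence
$$Y\le C\omega\|r_Q\|\le C\zeta(B+\|h\|_\infty).$$
With (9), this yields $\|h\|_\infty\le C\zeta B$ and $\omega\|r_Q\|\le16\zeta B$. So $w=(G_{QQ}^{-1}-I)r_Q$ satisfies $\|w\|\le C\zeta B$.

Now $(1+\gamma_j)r_j=\beta_j+h_j-w_j$, and therefore $\|r_Q\|_\infty\le12\alpha/B\le12\tau$. From $e_Q=h-r_Q-w$, (6) and (9), we obtain
$$\|e_Q\|_\infty\le B/2,\qquad[e_Q]\le C\zeta(\tau+Y).\tag{10}$$

*Step 2: their effect on the zero coefficients.* For $j\in Q$,
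$$|r_j-r_j^\circ|=\Big|\frac{\alpha(\beta_j+e_j)}{(\beta_j+e_j^-)^2+\Sigma_{jj}^-}-\frac\alpha{\beta_j}\Big|\le\frac{C\alpha}{\beta_j^2}\big(|e_j|+|e_j^-|+1\big).$$
Thus $\|f-f^\circ\|\le C([e_Q]+[e_Q^-]+\zeta)\le C\tau+C\zeta Y$. Statement 1 and the event $F$ give $Y\le\tau+\|f-f^\circ\|$. It follows that $Y\le C\tau$ and $\|u\|\le C\tau$.

By (10), statement 3 holds at the next step. For $j\in N$ we have $\sqrt{\gamma_j}|r_j|\le\tau+\|u\|+Y\le C\tau$. So (2) gives $\gamma_j^+\le\gamma_j/4$, which proves statement 1 at the next step.

*Step 3: comparison of the hyperparameters.* By (7), $\|(\mu_j^2-\bar\mu_j^2)_{j\in N}\|\le C\tau^2$.

Let $\Lambda'$ agree with $\Lambda$ on $Q$ and vanish on $N$, and put $\Sigma^\circ=(G+\Lambda-\Lambda')^{-1}$. Then
$$\Sigma^\circ_{NN}=V_{NN}-V_{NN}(V_{NN}+\Gamma_N)^{-1}V_{NN}.$$
By statement 2, this matrix is within Frobenius distance $C$ of $\bar\Sigma$.

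Moreover, $0\preceq\Sigma^\circ-\Sigma\preceq\Sigma^\circ\Lambda'\Sigma^\circ$, and $\Sigma^\circ_{NQ}=-\Sigma^\circ_{NN}G_{NQ}G_{QQ}^{-1}$ has norm at most $C\omega$. Hence
$$\sum_{j\in N}|\Sigma^\circ_{jj}-\Sigma_{jj}|\le C\omega^2\operatorname{tr}\Lambda_Q\le C\alpha\omega^2\nu^2\le C\tau^2.$$
Together these bounds give $\|\gamma_N^+-\bar\gamma^+\|\le C\tau^2/\alpha\le1$. $\square$

## C. Proof of Theorem 2.1

In case (i) we may assume $\omega\nu\le\zeta$, since otherwise $\delta\ge1$ for small $c$. We then work on $E\cap F$. In case (ii) we work on $\{\sup_km_k\le\tau\}$, where (5) follows from $\|e\|_\infty\le\tau$ and (2).

In both cases (5) holds and $\|\xi\|_\infty\le\tau$. We also require $\|\hat\beta^{\rm or}-\beta\|_\infty\le\tau$, which fails with probability at most $2qe^{-\tau^2/(2\kappa)}$. By Lemmas A.3 and B.1, the total excluded probability is at most $\delta$ after adjusting $c$.

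Let hats refer to Step 3 of the algorithm, so that $\hat\Gamma=\alpha\Gamma^{(K)}$. By (5), $\hat\lambda_j\le4/\beta_j^2$ on $Q$ and $\hat\gamma_j\le\alpha4^{1-K}$ on $N$. Therefore
$$\|\hat r\|=\|\hat H\xi+(\hat H\hat\Gamma)\hat\Lambda\beta\|\le C\sqrt{\alpha p}.$$
Since $2^K\ge\alpha p$,
$$\|\hat\mu_N\|\le C\alpha^{3/2}p^{1/2}4^{-K}\le C2^{-K/2}.$$
For $j\in N$ this gives $\hat\mu_j^2+\hat\Sigma_{jj}\le C/\alpha\le V_{jj}$. So every zero coefficient is truncated.

Put $v=\hat\mu_Q-\hat\beta_Q^{\rm or}$. The normal equations give
$$(G_{QQ}+\hat\Lambda_Q)v=-\hat\Lambda_Q\hat\beta_Q^{\rm or}-G_{QN}\hat\mu_N.$$
As $|\hat\lambda_j\hat\beta_j^{\rm or}|\le8/b_j$, we obtain
$$\|v\|\le C(\nu+2^{-K/2}),\qquad\|v\|_\infty\le\omega\|v\|+8/B+C2^{-K/2}.\tag{11}$$

In case (i), $\omega\nu\le\zeta$ and (11) give $\|\hat\mu_Q-\beta_Q\|_\infty\le\tau+C$.

In case (ii), we use the companion at step $K$. We have $\hat r-\tilde r=-\hat H(\hat\Gamma-S\Gamma^{(K)})\tilde r$, and the diagonal factor vanishes on $Q$. Hence $\|\hat r-\tilde r\|\le C\alpha4^{-K}\sqrt p\,\tau\le C$. Since $\|\tilde e\|_\infty\le\tau$, again $\|\hat\mu_Q-\beta_Q\|_\infty\le\tau+C$.

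Finally, $\tau+C\le B/2$ and $B^2/4>\kappa\ge V_{jj}$. So every non-zero coefficient is retained with its correct sign. $\square$

## D. Proof of Theorem 2.2

The first assertion follows from (11). For the second, we need a bound that holds for all data. Write $\|v\|_G^2=v^TGv$.

Each ridge estimate minimizes $\|z-v\|_G^2+v^T\Lambda v$. At the previous estimate the penalty is at most $\alpha p$, and at $v=0$ it vanishes. Since $\mu^{(1)}=z$, these comparisons give
$$\|z-\hat\mu\|_G^2\le\min\{K\alpha p,\|z\|_G^2\}.$$
Truncation changes $\hat\mu$ by at most $\sqrt{\kappa p}$, and $\|z-\hat\beta^{\rm or}\|_G\le\|\xi\|_G$. Thus
$$\|\hat\beta^*-\hat\beta^{\rm or}\|\le C\big(\sqrt p+\|\xi\|_G+\min\{\sqrt{K\alpha p},\|\beta\|\}\big).$$
On the event excluded in Appendix C, apply the Cauchy–Schwarz inequality with $\mathbb E\|\xi\|_G^2=p$. Then return to the original scale, where $\mathbb E\|\hat\beta^{\rm or}-\beta^*\|^2=\operatorname{tr}(X_Q^TX_Q)^{-1}$. $\square$

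## E. Proof of Theorem 2.3

*Step 1: the non-zero coefficients survive.* By Gaussian concentration, $\|\xi\|_G\le\sqrt p+T/4$ with probability at least $1-e^{-T^2/32}$. We work on this event.

We have $e=\Sigma(G\xi-\Lambda\beta)$. With $P=\Lambda^{1/2}\Sigma\Lambda^{1/2}$, we also have $\Lambda^{1/2}\Sigma G\Sigma\Lambda^{1/2}=P-P^2\preceq I/4$. So if $\lambda_j\beta_j^2\le4\alpha$ on $Q$, then
$$\|e\|_G\le\|\xi\|_G+\sqrt{\alpha q}\le T/2.$$
This gives $|e_j|\le\sqrt{V_{jj}}\,T/2\le|\beta_j|/2$ on $Q$, and hence $\lambda_j^+\beta_j^2\le4\alpha$. By induction these bounds hold at every iteration and for $\hat\mu$. Since $T\ge4$, every $j\in Q$ is retained with its correct sign. Also $|r_j|\le6\alpha/|\beta_j|$ on $Q$.

*Step 2: the surviving hyperparameters become stationary.* Since $\|z-\mu\|_G\le\|z\|_G$, the sequences $\mu$, $r$ and $\gamma$ are bounded. By (2), each $\gamma_j$ either decays geometrically or stays bounded away from zero. Let $\mathcal M=Q\cup\mathcal A$, with $\mathcal A\subseteq N$, be the set of indices of the second kind.

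We apply the usual EM descent argument on $\mathcal M$. Put $\Phi(\gamma)=z^THz+\log\det(V+\Gamma)$. The function
$$\Phi+\sum_j\log\lambda_j=\min_v\{\|z-v\|_G^2+v^T\Lambda v\}+\log\det(G+\Lambda)+\log\det V$$
is concave in $\lambda$, with partial derivatives $\mu_j^2+\Sigma_{jj}=\alpha\gamma_j^+$. Put $\rho_j=\gamma_j^+/\gamma_j$ and $\Psi=\Phi+(\alpha-1)\sum_{\mathcal M}\log\gamma_j$. By concavity, updating the coordinates in $\mathcal M$ lowers $\Psi$ by at least
$$\alpha\sum_{j\in\mathcal M}(\rho_j-1-\log\rho_j).$$
Updating the other coordinates changes $\Psi$ by amounts summable over $k$, because $\Phi$ is smooth on $[0,\infty)^p$. Since $\Psi$ is bounded along the iteration, $\rho_j\to1$ on $\mathcal M$. Consequently,
$$\lambda_j\mu_j^2=\alpha\rho_j-\lambda_j\Sigma_{jj}\ge\alpha-1-o(1)\qquad(j\in\mathcal A).$$

*Step 3: no zero coefficient survives.* We complete a square, as Cubadda et al. (2026) do to bound the size of the broken adaptive ridge model. Suppose $\mathcal A\ne\emptyset$. Let $v$ be supported on $\mathcal M$, with $v_{\mathcal A}=\mu_{\mathcal A}$ and $v_Q=-G_{QQ}^{-1}G_{Q\mathcal A}\mu_{\mathcal A}$. Then $Xv$ lies in the orthogonal complement of $\operatorname{span}X_Q$ within $\operatorname{span}X_{\mathcal M}$. Let $P_{\mathcal A}$ be the projection onto this space, which has dimension $|\mathcal A|$.

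Since $r=X^T(y-X\mu)$ and $\mu_j\to0$ outside $\mathcal M$,
$$\sum_{j\in\mathcal A}\lambda_j\mu_j^2+v_Q^Tr_Q=\varepsilon^TXv-\|Xv\|^2+o(1).$$
The bound $|v_j|\le\sqrt{V_{jj}}\|Xv\|$ gives $|v_Q^Tr_Q|\le6\alpha q\|Xv\|/T$. Maximizing over $\|Xv\|$ and letting $k\to\infty$, we get
$$(\alpha-1)|\mathcal A|\le\tfrac14\big(\|P_{\mathcal A}\varepsilon\|+6\alpha q/T\big)^2.$$
As $6\alpha q/T\le2\eta\sqrt{\alpha-1}$, this implies $\|P_{\mathcal A}\varepsilon\|^2\ge\chi|\mathcal A|$.

For a fixed set, Chernoff's bound shows that this event has probability at most $\theta^{|\mathcal A|}$, where $\theta=\sqrt{e\chi}\,e^{-\chi/2}$. The sum over non-empty sets is $(1+\theta)^{p-q}-1$. It is at most $2(p-q)\theta$ whenever the theorem is not vacuous.

If $\mathcal A=\emptyset$, then $\hat\mu_j\to0$ and $\hat\Sigma_{jj}\to0$ for $j\in N$. These coordinates are therefore truncated for all large $K$. $\square$

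## F. Proof of Theorem 3.1

We use a star design, of the kind that violates the irrepresentable condition in Zhao and Yu (2006). Let $x_1,\dots,x_m$ be orthonormal, each with coefficient $B$. Let $x_0$ be a unit vector with $x_0^Tx_i=\rho:=\omega/\sqrt m$, where $\omega\le1/2$. Then $\|G-I\|=\omega$.

Put $\sigma=1-\omega^2$. The variables $w_i=x_i^T\varepsilon\sim N(0,1)$, $1\le i\le m$, and $z_0\sim N(\beta_0,1/\sigma)$ are independent. For any penalties, the normal equations are
$$(1+\lambda_i)\mu_i=B+w_i+\rho(\beta_0-\mu_0),\qquad(\sigma+\lambda_0)\mu_0=\sigma z_0+\varphi,\qquad\varphi=\rho\sum_{i=1}^m\lambda_i\mu_i.\tag{12}$$
Suppose that
$$\max_i|w_i|\le\tau,\qquad\rho(|\beta_0|+|z_0|)\le4\tau.\tag{13}$$
If $\lambda_i\le4\alpha/B^2$ for $i\ge1$, then (12) shows that $W=\max_{i\ge1}|\mu_i-B|$ satisfies $W\le5\tau+6\alpha(B+W)/B^2$. Hence $W\le12\tau\le B/2$. By induction this holds at every iteration and for $\hat\mu$. It follows that, for $k\ge2$,
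$$\varphi=\alpha M\big(1+O(\tau/B)\big),\qquad\hat\varphi=M\big(1+O(\tau/B)\big),\qquad M:=\omega\sqrt m/B.\tag{14}$$

*(a)* Take $m=q$, $\omega=\omega_0$ and $\beta_0=0$. The hypothesis gives $1/M\le\tau$. Put $Z=2+2/M$. The event $\{\max_i|w_i|\le\tau,\ Z\le z_0\le Z+1\}$ implies (13) and has probability at least $ce^{-4/M^2}$.

On this event $\mu_0^{(1)}\ge Z$. If $\mu_0^-\ge Z$, then $\lambda_0Z\le\alpha/Z\le\alpha M/2\le\varphi$, and (12) gives $\mu_0\ge Z$. In the same way $\hat\lambda_0Z\le\hat\varphi$, so $\hat\mu_0\ge Z$. Since $Z^2>V_{00}=1/\sigma$, this zero coefficient is retained.

*(b)* Take $m=q-1$ and $\beta_0=-B$. By the hypothesis, there is an $\omega\le\omega_0$ with $\omega/(1-\omega^2)=B^2/(\alpha\sqrt m)$. Then $\alpha M=\sigma B$ and $\rho B=\omega^2\alpha/(\sigma B)\le\tau/3$. The event $\{\max_i|w_i|\le\tau,\ |z_0+B|\le\tau\}$ implies (13) and has probability at least $1-e^{-c\alpha}$.

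On this event, (14) gives $|\sigma z_0+\varphi|\le C\tau$ for all $k\ge2$. Hence
$$\gamma_0r_0^2=\lambda_0\mu_0^2\le(\sigma z_0+\varphi)^2/(4\sigma)\le C\tau^2,$$
and (2) gives $\gamma_0^+\le\gamma_0/4$. Therefore $\hat\Sigma_{00}\le\hat\gamma_0\le CB^24^{-K}$, and $|\hat\mu_0|\le CB^34^{-K}$ by (12). This non-zero coefficient is truncated for $K\ge C\log B$.

*(c)* Let $q$ be large and $m=\lfloor\frac14\log_2q\rfloor$. Take $\lfloor q/m\rfloor$ mutually orthogonal stars with $\omega=1/2$ and zero central coefficients. Put the remaining non-zero coefficients on further orthogonal columns. The algorithm acts separately on the stars, and their data are independent.

All signs in a given star are positive with probability $2^{-m}$. For a small constant in the hypothesis, $1/M\le\tau$. So the argument in (a) shows that each center is retained with probability at least $c2^{-m}e^{-16B^2/m}\ge q^{-1/2}$. The probability that some center is retained for every $K\ge2$ is thus at least $1-\exp(-\lfloor q/m\rfloor q^{-1/2})$, which tends to one. $\square$
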